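# Nonexpansive Recurrent Networks Need Polynomially Many Parallel Rounds, Even in Polylogarithmic Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recurrent neural networks (RNNs) that forget quickly can be evaluated in parallel over the sequence length. We consider the boundary case of nonexpansive networks, which are stable but may have arbitrarily long memory. We prove that an algorithm with black-box access to the recurrent cell needs $T^{1/3-\delta}$ adaptive rounds on sequences of length $T$, for every $\delta>0$. This holds at constant accuracy, with quasi-polynomially many queries, and for states of dimension polylogarithmic in $T$. The hard networks retain the slack in an incremental dissipation inequality and recycle it. We also use incremental quadratic constraints to evaluate every nonexpansive network of that dimension in $\sqrt T\,\mathrm{polylog}\,T$ rounds, with no smoothness assumption. Stability therefore gives a polynomial parallel speed-up, and in general no more.

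## I. Introduction

A linear recurrence of length $T$ can be evaluated in logarithmic depth by a parallel scan [1]. Parallel Newton methods extend this to nonlinear RNNs by repeatedly linearizing the cell at all time steps at once [2], [3]. Their cost is governed by the number of repetitions, for which the general guarantee is $T$ [4].

Stability is known to help. A network contracting at a fixed rate can be truncated to logarithmic length [5]. Gonzalez et al. [6] show that the sign of the largest Lyapunov exponent governs the conditioning of the Newton problem. These guarantees deteriorate as the contraction rate approaches one, which is the regime needed for long memory. They leave open whether a network that never amplifies perturbations can always be evaluated in polylogarithmically many rounds.

Existing lower bounds do not answer this question. Kung's bound concerns exact evaluation of rational recurrences [7], and the P-completeness theorem of Merrill et al. [8] uses polynomially many bits of precision. Parallel convex optimization supplies unconditional bounds by hiding a chain of random directions [9], [10], but these need a dimension that grows polynomially with the number of rounds. For the related problem of finding a fixed point of a Euclidean contraction, low dimension does remove the difficulty: the ellipsoid method depends only logarithmically on the stability margin [11].

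Our starting point is the work of Revay, Wang and Manchester [12]. They describe the nonlinearity of an RNN by an incremental quadratic constraint, and they absorb the stability certificate into a redundant parameterization so that model and certificate can be found together. Our upper bound applies the first idea to the evaluation of a given network, with a parameterization that resembles theirs in being redundant.

*Contributions:* Theorem 1 answers the question negatively, with a lower bound of $T^{1/3-\delta}$ rounds in polylogarithmic dimension. The indistinguishability argument follows [9], [10]. The new ingredient is a recursion that restores the energy lost by a hidden chain. Theorem 2 gives an upper bound of $\sqrt T\,(n+\log(T/\varepsilon))^{O(1)}$ in dimension $n$ and at accuracy $\varepsilon$. It uses short-step path following [13], which gave a similar speed-up for stable matching [14], and the mean and square-root coordinates of Gaussian variational inference [15]. We do not determine the exponent within $[1/3,1/2]$. The lower bound concerns black-box access and does not cover algorithms that inspect the weights.

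*Notation.* We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. A *sign vector* is a uniformly random element of $\{\pm k^{-1/2}\}^k$. The vectors $g,g'$ are independent standard Gaussians. In Section IV, $C$ denotes an absolute constant that may change from line to line.

## II. Problem Formulation

We consider state space models

$$x_{t+1}=f_t(x_t),\qquad t=0,\dots,T-1, \tag{1}$$

with $x_t\in\mathbb R^n$, $|x_0|\le1$ and $|f_t(0)|\le1$. The input at time $t$ is absorbed into $f_t$.

**Definition 1.** The system (1) is *nonexpansive* if, for all $t,x,x'$,

$$|x-x'|^2-|f_t(x)-f_t(x')|^2\ge0. \tag{2}$$

Any model with a positive definite quadratic incremental storage function, including the Robust RNNs of [12], satisfies (2) after a linear change of state coordinates.

**Definition 2.** A *parallel algorithm* is given $x_0$ and may use randomness. In each *round* it submits a batch of queries $(t,x)$ and receives the values $f_t(x)$. It *evaluates* (1) to accuracy $\varepsilon$ if its output is within $\varepsilon$ of $x_T$ with probability at least $2/3$.

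We seek two kinds of guarantee:

1. a lower bound on the number of rounds that permits unlimited computation between them;
2. an upper bound in which that computation also has polynomial size and small depth.

## III. Sequentially Hard RNNs

### A. Model Structure

Fix $\alpha\in(0,\pi/2)$. A *gate* has two unit vectors as parameters, a *key* $a$ and a *payload* $b$, possibly of different dimensions. For $x\ne0$, let $\varphi\in[0,\pi]$ be the angle between $x$ and $a$, and set

$$G_{a,b}(x)=|x|\,(b\cos\psi,\ \sin\psi),\qquad \psi=\min\{\varphi+\alpha,\ \pi/2\}.$$

Set $G_{a,b}(0)=0$. We call the vector output the *signal* and the scalar output the *exhaust*. Then

$$G_{a,b}(ra)=r\,(b\cos\alpha,\ \sin\alpha)\quad\text{for } r\ge0, \tag{3}$$

$$G_{a,b}(x)=(0,|x|)\quad\text{if }\langle a,x\rangle<|x|\sin\alpha. \tag{4}$$

The map $x\mapsto(0,|x|)$ is the *locked gate*. It reveals neither parameter.

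A gate preserves norms. Since $|\psi-\psi'|\le|\varphi-\varphi'|\le\angle(x,x')$, it also satisfies

$$\langle G_{a,b}(x),G_{a,b}(x')\rangle=|x||x'|\cos(\psi-\psi')\ge\langle x,x'\rangle.$$

These two facts give (2).

A *program* is a sequence of steps. Each step applies a gate, or the map $z\mapsto|z|$, to a designated block of coordinates and leaves the others unchanged. Every step is therefore nonexpansive, norm-preserving and positively homogeneous. The *width* is the largest dimension that occurs. After padding with zero coordinates and identity steps, a program of width at most $n$ and length at most $T$ is a system (1).

Hiding a key of dimension $k$ from $m$ queries requires $\sin^2\alpha$ of order $(\log m)/k$. By (3), a plain chain of gates then loses its signal after about $k/\log m$ steps. The lost energy remains in the exhaust, but the direction of the exhaust is public, so it cannot serve as a key.

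We will run many subprograms and feed only a random few. Their exhausts together form a sparse vector with unknown support, and this vector can serve as a key.

### B. Recycling the Dissipated Energy

Fix a query budget $m$ and an integer $\ell\ge2$, and put

$$\Lambda=\lceil\ln(10m)\rceil,\quad J=\lceil\log_2 (4\ell)\rceil,\quad s=16\ell(J+1),\quad k=2s\Lambda,\quad \sin\alpha=\frac2{\sqrt s}.$$

A *module of level $h$* is a random program from $\mathbb R^k$ to $\mathbb R^k\times\mathbb R$, with a key $a$ and a payload $b$ that are independent sign vectors. A module of level $0$ is the gate $G_{a,b}$.

Given modules of level $h$, we first build a *stage* with key $a$ and payload $b$. There are $ks$ *slots*, divided into $k$ groups of size $s$. For each batch $j=1,\dots,J$, independently draw:

- a set $S_j$ containing one uniformly chosen slot from each group;
- for every slot $i$, a level-$h$ module $M_{ji}$ with a fresh key $a_{ji}$ and a fresh payload $b_{ji}$.

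Define the unit vectors

$$A_j=k^{-1/2}(1_{i\in S_j}a_{ji})_i,\qquad B_j=k^{-1/2}(1_{i\in S_j}b_{ji})_i,\qquad d_j=k^{-1/2}(1_{i\in S_j})_i,$$

and let $d_0=a$. The stage proceeds as follows.

1. For $j=1,\dots,J$, apply the *feeding gate* $G_{d_{j-1},A_j}$. Its input is the input of the stage if $j=1$, and the vector of $ks$ module exhausts from batch $j-1$ otherwise. Then run each $M_{ji}$ on slot $i$ of the resulting signal, one after another.
2. Apply the *collecting gate* $G_{\bar b,b}$ to the concatenated signals of all $Jks$ modules. Here $\bar b$ is the unit vector along $(c_1B_1,\dots,c_JB_J)$, with
$$c_j^2=\eta_h(1-\eta_h)^{j-1}\cos^{2j}\alpha,\qquad c_j\ge 0,$$
and $\eta_h$ is the constant in Lemma 1.
3. Replace all remaining exhausts, including that of the preceding stage if there is one, by their joint norm.

A module of level $h+1$ consists of $\ell$ stages in series, with independent internal choices. The first has key $a$ and the last has payload $b$. At each junction, a fresh sign vector is the payload of one stage and the key of the next.

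**Lemma 1.** *There are deterministic constants $\eta_h\ge1/2$ such that a level-$h$ module maps*

$$ra\ \longmapsto\ r\,(\sqrt{\eta_h}\,b,\ \sqrt{1-\eta_h}),\qquad r\ge0.$$

*Its length is at most $R^h$, where $R=2\ell Jks=O(\ell^3\Lambda\log^3\ell)$. Its width is $O((h+1)Jk^2s)$.*

*Proof.* At level $0$, take $\eta_0=\cos^2\alpha$. Suppose the claim holds at level $h$, and feed $ra$ to a stage. By (3) and induction on $j$, feeding gate $j$ receives

$$r\big((1-\eta_h)\cos^2\alpha\big)^{(j-1)/2}d_{j-1},$$

and batch $j$ produces the signal $rc_jB_j$. The collecting gate thus receives a nonnegative multiple of its key. It outputs the signal $r\sqrt\theta\,b$, where

$$\theta=\cos^2\alpha\sum_jc_j^2\ \ge\ (1-2^{-J})\cos^{2J+2}\alpha\ \ge\ 1-2^{-J}-(J+1)\sin^2\alpha\ \ge\ 1-\frac1{2\ell}.$$

Hence $\eta_{h+1}=\theta^\ell\ge1/2$. Norm preservation determines the exhaust.

The lengths satisfy $T_0=1$ and $T_{h+1}=\ell(JksT_h+J+2)\le RT_h$. Only one submodule runs at a time, and each of the others occupies at most $k+1$ coordinates. The widths therefore satisfy $W_0=k+1$ and $W_{h+1}\le W_h+Jks(k+1)+J+2$. ∎

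### C. Lower Bound on the Number of Rounds

We assign a *release time* to every gate, recursively from a start time $\tau$.

- At level $0$, the single gate is released at $\tau$.
- At level $h+1$, the stages start at $\tau,\ \tau+\ell^h,\dots,\tau+(\ell-1)\ell^h$.
- In a stage starting at $\tau'$, all feeding gates are released at $\tau'$ and all submodules start at $\tau'$. The collecting gate is released at $\tau'+\ell^h-1$.

Within a level-$h$ module, its key appears only in its first gate, released at $\tau$. Its payload appears only in its last gate, released at $\tau+\ell^h-1$.

Let the outermost module start at time $1$, and let $x_0$ be its key. Let $\mathcal F_i$ be the $\sigma$-field generated by $x_0$ and the parameters of all gates released by time $i$.

**Lemma 2.** *Suppose a gate with key $u$ is released at time $\tau\ge2$. Then, for every fixed $x\ne0$,*

$$\Pr\big(\langle u,x\rangle\ge|x|\sin\alpha\ \big|\ \mathcal F_{\tau-2}\big)\le e^{-\Lambda}.$$

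*Proof.* There are three kinds of key.

First, suppose $u$ is a sign vector. It occurs in at most one other gate: the collecting gate of the preceding stage, released at $\tau-1$, or a feeding gate of the enclosing stage, released at $\tau$. It is therefore independent of $\mathcal F_{\tau-2}$. Hoeffding's inequality gives the bound $\exp(-k\sin^2\alpha/2)\le e^{-\Lambda}$.

Second, suppose $u=\bar b$. The vectors $b_{ji}$ occur only in this gate and in the last gates of the modules $M_{ji}$, all released at $\tau$. Condition on every other random choice. The nonzero coordinates of $u$ then have independent signs and fixed magnitudes at most $k^{-1/2}$, so the same bound applies.

Third, suppose $u=d_j$ with $j\ge1$. The set $S_j$ occurs only in feeding and collecting gates of the same stage, so it is independent of $\mathcal F_{\tau-2}$. We have

$$\mathbb E\langle d_j,x\rangle\le\frac{\sum_i|x_i|}{s\sqrt k}\le\frac{|x|}{\sqrt s}.$$

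The inner product is a sum of $k$ independent terms, one for each group. Each term has magnitude at most $k^{-1/2}$ times the norm of $x$ on that group. By Hoeffding's inequality, the sum exceeds its mean by $|x|/\sqrt s$ with probability at most $\exp(-k/(2s))=e^{-\Lambda}$. ∎

**Theorem 1.** *For every $\delta\in(0,1/3)$ and $c\ge1$, there is a constant $C_0$ such that the following holds for all sufficiently large $T$ and all $n\ge(\ln T)^{C_0}$. Any parallel algorithm that makes at most $\exp((\ln T)^c)$ queries and evaluates every nonexpansive system (1) to accuracy $1/2$ uses at least $T^{1/3-\delta}$ rounds.*

*The same bound holds for systems whose maps have Lipschitz constant at most $1-1/(10T)$.*

*Proof.* Run the algorithm on a random level-$h$ module, with $m=\exp((\ln T)^c)$. Fix its random choices, and suppose that it uses fewer than $\ell^h$ rounds.

Consider a modified run in which, during round $i$, every gate released after time $i$ is replaced by the locked gate. The queries in round $i$ of this run are $\mathcal F_{i-1}$-measurable. A gate that is locked in round $i$ has release time $\tau\ge i+1$, so $\mathcal F_{i-1}\subseteq\mathcal F_{\tau-2}$.

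By (4) and Lemma 2, each answer differs from the true answer with conditional probability at most $e^{-\Lambda}$. A zero gate input is always answered correctly. Thus, with probability at least $1-me^{-\Lambda}\ge9/10$, every answer is correct and the two runs coincide.

The last gate is released at $\ell^h$ and stays locked throughout the modified run. The output of that run is therefore independent of the outermost payload $b$. By Lemma 1, the final states for $b$ and $-b$ are at distance $2\sqrt{\eta_h}>1$. The modified run succeeds with probability at most $1/2$, and the true run with probability at most $3/5$. Averaging over the algorithm's randomness shows that $\ell^h$ rounds are necessary.

Now take $q=\lceil1/\delta\rceil$, $\ell=\Lambda^q$ and $h=\lfloor\ln T/\ln R\rfloor$. The program has length at most $T$ and width polylogarithmic in $T$. As $T\to\infty$,

$$\frac{\ln\ell}{\ln R}\to\frac q{3q+1}>\frac13-\frac\delta2.$$

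Hence $\ell^h\ge T^{1/3-\delta/2}/\ell\ge T^{1/3-\delta}$ for large $T$.

Finally, multiply every map by $1-1/(10T)$. By homogeneity, this scales $x_T$ by a factor of at least $0.9$. The two final states remain more than $1$ apart, so the argument is unchanged. ∎

**Remark 1.** Equation (4) holds on an open set, and neither a gate nor the locked gate is differentiable at zero. The proof therefore applies if queries also return derivatives wherever they exist. This covers Newton, quasi-Newton, Picard and Jacobi methods, with any damping or initialization obtained from such queries.

## IV. Evaluation in Sublinearly Many Rounds

Let $0<\varepsilon\le1/2$. Since $|x_t|\le T+1$, we may project the outputs of $f_t$ onto the ball of that radius and rescale. We thus assume that $|f_t|\le1$ everywhere and seek accuracy $\varepsilon'=\varepsilon/(T+1)$. Put

$$\mu_{\min}=\frac{\varepsilon'^2}{9nT^2},\qquad \kappa=n+\ln(1/\mu_{\min})=O(n+\ln(T/\varepsilon)).$$

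### A. A Redundant Parameterization

Consider one map $f=f_t$. We attach a matrix $X\in\mathbb R^{n\times n}$ to its argument $x$. For $\mu\ge\mu_{\min}$, define

$$y=\mathbb Ef(x+Xg),\qquad U=\mathbb E[f(x+Xg)g^\top],\qquad Z=\frac{X^\top X-U^\top U}\mu-I.$$

The equation $Z=0$ prescribes the slack in (2) for the linear part of $f$. We will solve for $X$ together with the state. Throughout, $|Z|\le1/2$, so $X$ is invertible. Bessel's inequality gives $|y|^2+|U|^2\le1$.

For a vector or matrix $e$ with $n$ rows, define

$$|e|_*^2=|e|^2/\mu+|U^\top e|^2/\mu^2.$$

A perturbation $\xi=(v,Y)$, with $Y$ symmetric, replaces $(x,X)$ by $(x+Xv,\,X(I+Y))$. Write $f(x+Xz)=y+Uz+N(z)$, so that $\mathbb EN(g)=0$ and $\mathbb EN(g)g^\top=0$. The perturbed quantities are

$$y(\xi)=y+Uv+\nu(\xi),\qquad U(\xi)=U(I+Y)+V(\xi),$$

where $[\nu\ \ V](\xi)=\mathbb E\,N(v+(I+Y)g)\,[1\ \ g^\top]$. Both $\nu$ and $V$ vanish at zero.

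### B. Description of the Remainder by Incremental Quadratic Constraints

**Lemma 3.** *There is $K=C\kappa^4$ such that, on $|\xi|\le1/K$, the first two derivatives of $\nu$ and $V$ have norm at most $K$, with values measured in $|\cdot|_*$. Moreover, $D\nu(0)[v,0]=0$.*

*Proof.* Put $H=U^\top N/\mu$. Expanding (2) gives

$$Q(z,z'):=(z-z')^\top(I+Z)(z-z')-2\langle H(z)-H(z'),z-z'\rangle\ \ge\ \frac{|N(z)-N(z')|^2}\mu .$$

The moment conditions on $N$ imply $\mathbb EQ(g,g')=2\operatorname{tr}(I+Z)\le3n$. Hence $\mathbb E|N(g)|^2/\mu\le3n/2$. They also imply

$$\mathbb E[Q(z,g')g']=2H(z)-2(I+Z)z+\text{const}.$$

Substituting $z=g$, subtracting the mean and using $Q\ge0$, we obtain

$$\mathbb E|H(g)|\le\tfrac32\sqrt n+\mathbb E\big[Q(g,g')|g'|\big].$$

To control tails, note that $|N(z)|_*\le2(2+|z|)/\mu_{\min}$ and $Q(z,z')\le C(1+|z|+|z'|)^2/\mu_{\min}$. Since $\mathbb Ee^{|g|^2/4}=2^{n/2}$,

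$$\mathbb E\big[(1+|g|)^6e^{|g|^2/8}1_{|g|>\Gamma}\big]\le C\,2^{n/2}e^{-\Gamma^2/16}. \tag{5}$$

Take $\Gamma$ to be a sufficiently large constant multiple of $\sqrt\kappa$. Splitting at $|g'|=\Gamma$ gives $\mathbb E[Q|g'|]\le3n\Gamma+1$. Therefore $\mathbb E|N(g)|_*\le C\kappa^{3/2}$.

A change of variables gives $[\nu\ \ V](\xi)=\mathbb EN(g)w_\xi(g)$, where

$$w_\xi(z)=\frac{e^{(|z|^2-|\tilde z|^2)/2}}{\det(I+Y)}\,[1\ \ \tilde z^\top],\qquad \tilde z=(I+Y)^{-1}(z-v).$$

For $|\xi|\le1/2$, the logarithm of the scalar factor has first and second derivatives of size $O(n+|z|^2)$, and it vanishes at $\xi=0$. The first two derivatives of $w_\xi(z)$ are thus bounded by

$$C(n+|z|^2)^{5/2}\exp\big(C|\xi|(n+|z|^2)\big).$$

For $|\xi|\le1/K$, this is $O(\kappa^{5/2})$ on $|z|\le\Gamma$. By (5), the remaining region contributes at most $1$ to the derivatives of $\nu$ and $V$. This proves the bound. Finally, $D\nu(0)[v,0]=\mathbb EN(g)\langle g,v\rangle=0$. ∎

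The next lemma is a strict dissipation inequality for the enlarged system.

**Lemma 4.** *Let $p$ and $S$ be the derivatives of $y$ and $Z$ at zero in any direction $\xi=(v,Y)$. Then*

$$|Xv|^2-|p|^2\ge\mu\Big(\frac{|\xi|^2}{160K^2}-|\xi||S|\Big). \tag{6}$$

*Proof.* Let $P$ be the corresponding derivative of $U$. Bessel's inequality and (2) give $|p|^2+|P|^2\le|Xv|^2+|XY|^2$. Also,

$$\mu\langle Y,S\rangle=2|XY|^2-2\langle UY,P\rangle\ge2|XY|^2-|UY|^2-|P|^2.$$

Since $X^\top X-U^\top U\succeq\mu I/2$, these inequalities imply

$$|Xv|^2-|p|^2\ge\mu\big(|Y|^2/2-|Y||S|\big). \tag{7}$$

By Lemma 3, $|p-Uv|_*\le K|Y|$. Expanding $|p|^2$ therefore gives

$$|Xv|^2-|p|^2\ge\mu\big(|v|^2/2-2K|v||Y|-K^2|Y|^2\big)\ge\mu\big(|v|^2/4-5K^2|Y|^2\big). \tag{8}$$

Take the convex combination of (7) and (8) with weight $1/(40K^2)$ on (8). ∎

### C. Path Following

**Theorem 2.** *Every nonexpansive system (1) can be evaluated to accuracy $\varepsilon$, at all times $t\le T$, in*

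$$O\big(\sqrt T\,(n+\ln(T/\varepsilon))^{34}\big)$$

*rounds. The numbers of queries, Gaussian samples and real arithmetic operations are polynomial in $n$, $T$ and $1/\varepsilon$. The computation between rounds has depth polylogarithmic in $nT/\varepsilon$.*

*Proof.* We maintain $\mu$, estimates $\hat x_t$ with $\hat x_0=x_0$, and matrices $X_t$. Let $y_t,U_t,Z_t$ be the associated quantities, and define

$$e_t=\hat x_{t+1}-y_t,\qquad \lambda^2=\sum_{t<T}\big(|e_t|_*^2+|Z_t|^2\big),$$

where each term uses its own local norm. We keep $\lambda\le\lambda_0:=1/(C_1K^8)$, for a large absolute constant $C_1$. For now, suppose that expectations are computed exactly.

*Newton step.* Write $\Delta_t=X_tv_t$ for $t<T$, with $v_0=0$, and let $\Delta_T$ be a further unknown. In the notation of Lemma 4, solve

$$\Delta_{t+1}=p_t-e_t,\qquad S_t=-Z_t. \tag{9}$$

Setting $v=0$ in (6) shows that $Y\mapsto S$ is invertible on symmetric matrices. Each $Y_t$ can therefore be eliminated locally, leaving an affine recurrence for $\Delta_t$.

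By Lemma 3, $|\langle p_t,e_t\rangle|\le2K\mu|\xi_t||e_t|_*$. Summing (6) over time gives

$$0\le\frac{|\Delta_T|^2}\mu\le\sum_t\Big(-\frac{|\xi_t|^2}{160K^2}+|\xi_t|\big(|Z_t|+4K|e_t|_*\big)+|e_t|_*^2\Big).$$

Consequently,

$$\Big(\sum_t|\xi_t|^2\Big)^{1/2}\le CK^3\lambda\le\frac1{2K}. \tag{10}$$

The same calculation bounds the solution of (9) for any right-hand side.

Replace $\hat x_t$ by $\hat x_t+\Delta_t$ and $X_t$ by $X_t(I+Y_t)$. The new residuals are the second-order Taylor remainders of $-\nu$ and of

$$Z(\xi)=(I+Y)(I+Z)(I+Y)-I-\frac{(I+Y)U^\top V+V^\top U(I+Y)+V^\top V}\mu .$$

By Lemma 3, they have size at most $CK^2|\xi_t|^2$. The local norms increase by at most a constant factor, because $|V|_*\le1$ and

$$|U(\xi)^\top e|/\mu\le(1+|Y|)\,|U^\top e|/\mu+|V|_*\,|e|/\sqrt\mu .$$

The new value of $\lambda$ is thus at most $CK^8\lambda^2\le\lambda_0/8$.

*Reducing $\mu$.* Dividing $\mu$ by $1+\gamma$ changes $Z_t$ to $(1+\gamma)Z_t+\gamma I$ and multiplies each local norm by at most $1+\gamma$. Hence $\lambda$ becomes at most $(1+\gamma)\lambda+\gamma\sqrt{nT}$. With $\gamma=\lambda_0/(2\sqrt{nT})$, this is at most $\lambda_0$ whenever $\lambda\le\lambda_0/4$.

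*Initialization.* Take $\mu_0=3T/\lambda_0^2$, $X_t=\sqrt{\mu_0}\,I$, and $\hat x_t=0$ for $t\ge1$. Then $\lambda^2\le3T/\mu_0=\lambda_0^2$. Alternate the two steps above until $\mu=\mu_{\min}$, shortening the last reduction if necessary. The number of iterations is

$$O\big(\gamma^{-1}\ln(\mu_0/\mu_{\min})\big)=O(\sqrt T\,\kappa^{34}).$$

*Accuracy.* Bessel's inequality and (2) give

$$|y_t-f_t(x_t)|^2\le|\hat x_t-x_t|^2+|X_t|^2-|U_t|^2\le|\hat x_t-x_t|^2+\tfrac32n\mu .$$

Since $|e_t|\le\sqrt\mu$, the error grows by at most $3\sqrt{n\mu}$ per time step. At termination it is at most $3T\sqrt{n\mu_{\min}}=\varepsilon'$.

*Implementation.* The quantities $y_t,U_t$ and their derivatives are expectations of $f_t(\hat x_t+X_tg)$ times $w_0(g)$ or $Dw_0(g)$. These integrands have variance polynomial in $n$. By Chebyshev's inequality and a union bound, one polynomial-size batch per iteration estimates all of them to any prescribed inverse-polynomial accuracy, with overall probability at least $2/3$.

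The sizes of $\mu^{\pm1}$, $X_t^{\pm1}$ and $K$ are polynomially bounded. By (6) and (10), so are the inverses of the local systems and of the system (9). We can therefore make the computed step close enough to the exact step that $\lambda$ increases by at most $\lambda_0/8$. This leaves $\lambda\le\lambda_0/4$, as required.

The local systems are solved in polylogarithmic depth by Csanky's algorithm [16], and the affine recurrence by a scan [1]. ∎

**Remark 2.** We have not optimized the exponent $34$. The theorem is an asymptotic statement about long sequences, and we make no claim of practical efficiency.

## V. Examples

### A. Slightly Expansive Networks

Theorem 2 fails for every fixed Lipschitz constant $L>1$. Take $\cos\alpha=1/L$, dimension $k=\lceil2\Lambda/\sin^2\alpha\rceil$, and independent sign vectors $a_0,\dots,a_T$. Let $f_t$ be $L$ times the signal output of $G_{a_t,a_{t+1}}$, with release time $t+1$.

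Starting from $x_0=a_0$, we have $x_T=a_T$. The first case of Lemma 2 and the modified run in Theorem 1 show that all $T$ rounds are necessary, in dimension $O_L(\log m)$.

### B. Time-Invariant Networks

The lower bound persists for a single contraction without inputs, at accuracy of order $T^{-2}$. Take the norm-preserving maps $f_t$ from Theorem 1, and let $\Pi$ be the projection onto the unit ball. Put $\rho=1-1/(10T)$ and $\sigma_t=500T^2\rho^t$. For $t\le T$, consecutive values of $\sigma_t$ differ by at least $45T$.

Let $F_\sigma$ interpolate the maps $f_t\circ\Pi$ linearly between the points $\sigma_t$, and extend it constantly beyond them. It is nonexpansive in $x$ and $2/(45T)$-Lipschitz in $\sigma$. Hence

$$F(x,\sigma)=\rho\,(F_\sigma(x),\ \sigma)$$

has Lipschitz constant at most $\rho(1+2/(45T))\le1-1/(20T)$.

By homogeneity, $F^T(x_0,\sigma_0)=(\rho^Tx_T,\sigma_T)$. Each query to $F$ is answered by at most two simultaneous queries to the maps $f_t$. After rescaling the state by $1/(501T^2)$, the proof of Theorem 1 shows that evaluating this system to accuracy $1/(1002T^2)$ takes $T^{1/3-\delta}$ rounds. By comparison, the fixed point of any such contraction can be located to that accuracy with polylogarithmically many queries [11].
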